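# Near-Lossless Heterogeneous Analog-Digital Computing for Mixture-of-Experts Models by Randomized Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous deployment protects a Mixture-of-Experts (MoE) model from analog noise by keeping its sensitive parts digital. Noise in the other parts still reaches the output. We show that this loss can be made exponentially small when the output is sampled.

Consider a pretrained model built from analytic operations and top-$K$ routers, on hardware with Gaussian programming noise and ideal converters. Assume coarse robustness: with probability $1/2$, its internal values and output likelihoods stay in prescribed ranges under complex Gaussian weight noise up to $1/\sigma$ times the device noise. We give a retraining-free method whose output distribution is within expected total variation $\delta$ of the noise-free model. It uses two analog copies and never measures their errors. Its digital fraction is $O(k\sigma^2+k^{3/2}\sigma/\sqrt d)$. Here $d$ is the width, and $k$ is linear in depth and logarithmic in model size, dynamic range and $1/\delta$. Responses that meet a nearly tied router are completed digitally.

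For a single logistic neuron with linear digital storage of polynomial size, we prove that both terms are necessary up to logarithmic factors. We also prove that deterministically fetching half of its weights leaves root-mean-square error $\Omega(\sigma)$.

## 1 Introduction

Sparse MoE models use few of their parameters for each token (Shazeer et al., 2017), and moving those parameters accounts for much of the cost of inference. Analog in-memory computing (AIMC) multiplies by a weight matrix where it is stored. The price is programming noise: the stored matrix differs from the intended one, and the same error affects every later query (Le Gallo et al., 2023).

Chowdhury et al. (2026) proposed a remedy that needs no retraining. They keep the dense modules and a fraction $\Gamma$ of the experts digital, ranking experts by their maximum neuron norms. They prove a generalization guarantee for a one-block model with orthogonal tokens. On large models, a quarter of the experts recovers about half of the lost accuracy.

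A fixed placement has an inherent limit. If many weights contribute equally to a logit error of standard deviation $\sigma$, making a fraction $\Gamma$ of them digital leaves $\sigma\sqrt{1-\Gamma}$, whatever the ranking. This leads to the following question:

> *How much digital computation is needed before a noisy analog chip produces the same output distribution as the digital model?*

Under the robustness assumption above, and apart from depth and logarithmic factors, a fraction $\sigma^2$ suffices for wide layers away from routing ties. Our contributions are as follows.

1. **A near-lossless guarantee for deep pretrained models.** For analytic models with top-$K$ routing and Gaussian programming noise, we turn coarse tolerance of amplified complex noise into total variation error $\delta$ at the actual noise level (Theorem 4.3). The digital fraction depends only polylogarithmically on $1/\delta$, with a digital fallback for near ties. Attention, normalization and cached decoding are covered. No data model or training assumption is used.

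2. **A score that determines how often an expert is digital.** A gradient bound implies the tolerance assumption (Proposition 4.4). It assigns each matrix a digital probability based on its noise level and downstream gain. Permanent digital placement is the case in which this probability reaches one.

3. **Lower bounds.** For one neuron whose digital memory holds polynomially many linear functions of the weights, our digital fraction is optimal up to logarithmic factors (Theorem 4.5). In that model, randomized fetching is necessary, and near ties are expensive for every method.

### 1.1 Related Works

**Mitigating analog noise.** Noise-aware training changes the model (Rasch et al., 2023). Retraining-free methods change its placement (Chowdhury et al., 2026), its representation (Karfakis & Gupta, 2026; Aktukmak & Roberts, 2026), or its experts and routers (Zhou et al., 2026). These reduce the effect of a persistent error but do not drive it to zero. Song et al. (2024) reach arbitrary precision by measuring the error and programming further arrays to cancel it. Mixed-precision refinement (Le Gallo et al., 2018) and speculative decoding (Leviathan et al., 2023) recover digital quality, but they perform full digital matrix products. We use two arrays and a small part of each digital product.

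**Sampling and unbiased estimation.** Bernoulli factories show that sampling with a given probability can be much cheaper than computing it (Keane & O'Brien, 1994; Nacu & Peres, 2005). Cancelling Gaussian bias with imaginary noise is due to Stefanski (1989), and our combination of two arrays follows the replicate construction of Stefanski et al. (2005). Our mask is a classical representing measure for the disc algebra (see Gamelin, 1969). Complex analysis has also been used to extrapolate from erased samples (Moitra & Saks, 2013). Such ideas give unbiased estimates of polynomials. The main work here is to handle deep models with poles, branch points and hard routing, and to obtain nonnegative probabilities, from an assumption that holds only with probability $1/2$.

**Proof techniques.** We use polynomial inequalities of Nazarov et al. (2001) and Janson (1983), and a randomized Fourier basis as in Ailon & Chazelle (2009). The first-order part of our lower bound is a Gaussian version of the decision-tree argument of O'Donnell & Servedio (2007).

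## 2 Background

### 2.1 The Mixture-of-Experts Architecture

Fix a prompt. A causal model generates a response $y\in\mathcal V^T$ by sampling each token from a softmax. We write $p(y)$ for the resulting distribution and $p(y_{\le n})$ for the probability of a prefix. Classification with a sampled label is the case $T=1$.

In each MoE block, a router scores the experts and selects the top $K$. Let $\mathrm{gap}(y)$ be the smallest difference between a selected and a rejected score, over all routing decisions that the digital model makes in producing $y$. For a model without hard routing, $\mathrm{gap}(y)=\infty$.

### 2.2 Analog In-Memory Computing of Neural Networks

Any chosen set of modules may be permanently digital. Let $W_\ell\in\mathbb R^{m_\ell\times d_\ell}$ be the remaining matrices, with one row per neuron.

**The weight-programming noise.** Programming $W_\ell$ stores $W_\ell+E_\ell$. The entries of all the $E_\ell$ are independent centered Gaussians, and they stay fixed after programming. Let $S_\ell$ be a diagonal matrix whose $i$-th entry bounds the standard deviations in row $i$. This includes the weight-dependent Gaussian model used by Chowdhury et al. (2026). In its simplified form, $(S_\ell)_{ii}=c\max_j|(W_\ell)_{ij}|$. As in their analysis, we treat the converters as ideal.

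## 3 The Proposed Randomized Heterogeneous Computation

**Two analog copies.** Program each matrix twice, with independent and identically distributed errors $E_\ell,E'_\ell$. Combining the two outputs implements

$$
\frac{(W_\ell+E_\ell)+\mathrm i\,(W_\ell+E_\ell')}{1+\mathrm i}=W_\ell+\mathcal E_\ell,
\qquad \mathcal E_\ell=\frac{E_\ell+\mathrm iE'_\ell}{1+\mathrm i}.
$$

The entries of $\mathcal E_\ell$ are circular complex Gaussians with the same variances as those of $E_\ell$.

**The digital copy.** Let $U_\ell=F\Theta_\ell$, where $F$ is the unitary discrete Fourier matrix and $\Theta_\ell$ is diagonal with independent uniform phases. Store $W_\ell U_\ell^*$ digitally. We call $\omega=(E,E',\Theta)$ the *deployment*. It is drawn once.

**The mask.** For $\gamma\in(0,1)$, set $R=2/\gamma-1$. A mask variable $u$ equals $1$ with probability $1-\gamma$. Its remaining mass is on the circle $u=Re^{\mathrm i\varphi}$, with density

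$$
\frac1{2\pi}\left(1-\frac{(R-1)^2}{|Re^{\mathrm i\varphi}-1|^2}\right)\ \ge 0 .
$$

The subtracted term is $1-\gamma=\frac{R-1}{R+1}$ times the Poisson kernel of this circle at the point $1$. By Poisson's formula, the circle has mass $\gamma$ and

$$
\mathbb E u^j=(1-\gamma)-(1-\gamma)=0\qquad\text{for all }j\ge1. \tag{1}
$$

**The split product.** Let $u_\ell$ consist of $d_\ell$ independent mask variables with parameter $\gamma_\ell$, and let $B_\ell=U_\ell^*\operatorname{diag}(u_\ell)U_\ell$. We replace $W_\ell x$ by

$$
\underbrace{(W_\ell+\mathcal E_\ell)B_\ell x}_{\text{analog}}
+\underbrace{(W_\ell U_\ell^*)\big((1-u_\ell)\odot U_\ell x\big)}_{\text{digital}}
=(W_\ell+\mathcal E_\ell B_\ell)\,x. \tag{2}
$$

The digital part uses only the columns whose mask differs from $1$, an expected fraction $\gamma_\ell$. The rest costs four real analog products, two fast Fourier transforms, and linear-time vector operations.

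> **Randomized Heterogeneous Computation of MoE**
>
> **Step 1.** Draw fresh, independent masks for the response. Keep them fixed for all of its tokens.
>
> **Step 2.** At each decoding step, run an unmasked *pilot pass* with weights $W_\ell+\mathcal E_\ell$, routing by the real parts of the scores. If a routing gap is at most $\theta$, or an operation is undefined, finish the response with the digital model.
>
> **Step 3.** Otherwise, run a *main pass* in complex arithmetic, using (2) and the pilot's expert selections. Multiplying its softmax outputs gives complex prefix likelihoods $\hat p$.
>
> **Step 4.** Choose $y_n=v$ with probability proportional to $\max\{\operatorname{Re}\hat p(y_{<n}v),0\}$. If this is undefined, choose any token.

Each pass keeps its own key-value cache. Let $q_\omega$ be the distribution of the response for the fixed deployment $\omega$, over the masks and the sampling coins.

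**Rationale behind the complex mask.** A mask of mean zero cancels the first-order effect of a programming error, but nonlinear layers turn its variance into bias. By (1), our masks cancel every nonconstant Taylor term at once, for each fixed chip.

**Rationale behind sampling from the real part.** The main pass is noisier than an ordinary analog pass, by a factor of about $\gamma^{-1/2}$. For sampling, however, an estimate of a probability only has to be unbiased and nonnegative. Fluctuations of constant relative size therefore do no harm.

## 4 Theoretical Support of Randomized Placement

### 4.1 Key Theoretical Insights

**1. Coarse robustness is enough.** If a model stays roughly intact at $t$ times the device noise, it can afford masks with $\gamma$ of order $t^{-2}$, up to depth and logarithmic factors. The remaining bias comes from rare excursions and high-order Taylor terms. Both are exponentially small.

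**2. The variance sets the cost.** A sampled output needs correlation of order $\sigma$ with the normalized analog error in order to cancel it. Fetching a fraction $\Gamma$ of the weights gives correlation at most $\sqrt\Gamma$. Thus $\Gamma\gtrsim\sigma^2$ is necessary.

### 4.2 Analytical Setup

**The circuit of a response.** Fix $y$ and freeze all expert selections to those of the digital model. The computation becomes a circuit of scalar nodes, whose inputs are the entries of the analog matrices that it uses. Its nodes include all router scores and all likelihoods $p(y_{<n}v)$, for $n\le T$ and $v\in\mathcal V$.

Let $g_\nu(\Delta)$ be the value of node $\nu$ when the weights are $W+\Delta$. Choose a radius $r_\nu>0$ and put

$$
z_\nu(\Delta)=\frac{g_\nu(\Delta)-g_\nu(0)}{r_\nu}.
$$

Router scores have radius $1$. Each likelihood has radius equal to its digital value. The other radii are free, subject to the following requirement.

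Each non-input node is a function $z_\nu=\Phi_\nu\big((z_{\nu'})_{\nu'\text{ parent of }\nu}\big)$, where $\Phi_\nu$ is holomorphic near the closed unit polydisc and bounded on it by $A\ge1$. The circuit has at most $M$ nodes and depth at most $D$. The bounds $A,M,D$ are common to all responses considered.

Such radii exist for Transformers with SiLU-gated experts, softmax attention and RMS normalization:

- Sums and products are entire.
- SiLU has no pole at distance less than $\pi$ from the real axis.
- Softmax has no pole while its arguments have imaginary parts at most $1$ in absolute value.
- The inverse square root is holomorphic in the right half-plane.

An $L$-layer Transformer has $D=O(L+\log T)$. The number $A$ measures dynamic range, and only its logarithm will matter.

**Definition 4.1 (Tolerance).** Given positive numbers $t=(t_\ell)$, let $Z_\ell=t_\ell S_\ell G_\ell$, where the $G_\ell$ have independent standard complex Gaussian entries. A response $y$ is *$t$-tolerant* if its circuit satisfies

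$$
\mathbb P\big[\,|z_\nu(\zeta Z)|\le1\ \text{ for all nodes }\nu\text{ and all complex }|\zeta|\le1\,\big]\ \ge\ \tfrac12 .
$$

This condition does not involve the masks. It allows likelihoods to change by 100%, and it allows complete failure half of the time.

### 4.3 Theoretical Guarantees

For $\delta\in(0,1)$, define

$$
k=\left\lceil D\log_2(3A)+2\log_2\frac{6M}{\delta}\right\rceil,\qquad
\eta=(3A)^D2^{-k},\qquad \varepsilon=Mk\,4^{-k}.
$$

Both $\eta$ and $\varepsilon$ are at most $\delta/36$. Let $\pi_\nu$ be the Taylor polynomial of degree $k$ of $z_\nu$ at $0$. It has no constant term. Unlabelled matrix norms are operator norms.

**Lemma 4.2.** *Let $y$ be $t$-tolerant. Let $B_\ell$ be any random matrices, independent of each other and of the programming noise, such that*

$$
\big\|\mathbb E(B_\ell^*B_\ell)^{\otimes h}\big\|\le\Big(\frac{t_\ell^2}{80000\,k}\Big)^h\qquad(1\le h\le2k). \tag{3}
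$$

*Put $\Delta=(\mathcal E_\ell B_\ell)_\ell$. Then $\mathbb E|\pi_\nu(\Delta)|^2\le1$ for every $\nu$. With probability at least $1-\varepsilon$, for all $\nu$ and all $|\zeta|\le1$,*

$$
|z_\nu(\zeta\Delta)|\le\tfrac12,\qquad |z_\nu(\zeta\Delta)-\pi_\nu(\zeta\Delta)|\le\eta. \tag{4}
$$

Lemma 4.2 says that the whole computation almost always avoids its singularities and agrees with a polynomial. Identity (1) then applies to that polynomial.

**Theorem 4.3 (Near-lossless computation).** *There is an absolute constant $C_0$ with the following property. Fix a model as in Section 4.2, a prompt, and positive numbers $t_\ell$. Let $\beta$ be the probability under $p$ that the response is not $t$-tolerant. Set*

$$
\gamma_\ell=C_0\left(\frac{k}{t_\ell^2}+\frac{k^{3/2}}{t_\ell\sqrt{d_\ell}}\right),\qquad
\theta=\frac{\sqrt{C_0k}}{\min_\ell t_\ell}, \tag{5}
$$

*and suppose that every $\gamma_\ell<1$. Under the noise model of Section 2.2,*

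$$
\mathbb E_\omega\,\mathrm{TV}(q_\omega,p)\le\delta+\beta .
$$

*The probability of a digital fallback, averaged over $\omega$, is at most*

$$
\mathbb P_{y\sim p}[\mathrm{gap}(y)\le2\theta]+2\delta+2\beta .
$$

The expectation over deployments is outside the total variation distance. So the guarantee concerns an individual programmed chip, by Markov's inequality, and it bounds the change in every evaluation metric with values in $[0,1]$. Taking $t_\ell=1/\sigma$ and $\beta=0$ gives the statement in the abstract.

The next result gives a sufficient condition for tolerance. Let $\Omega_y$ be the set of $\Delta$ for which all $|z_\nu(\Delta)|<1$ and all $\|\Delta_\ell\|<\|W_\ell\|$. For each matrix used by $y$, assumed nonzero, define the score

$$
a_\ell=\max\left\{\sup_{\Omega_y}\max_\nu\|S_\ell\nabla_{W_\ell}z_\nu\|_F,\ \ \frac{\|S_\ell\|(\sqrt{m_\ell}+\sqrt{d_\ell})}{\|W_\ell\|}\right\}.
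$$

**Proposition 4.4.** *There is an absolute constant $c_0>0$ such that $y$ is $t$-tolerant whenever $\sum_\ell t_\ell^2a_\ell^2\le c_0/\log(2M)$.*

**How often each expert should be digital.** Use scores that are valid for all responses considered. Suppose matrix $\ell$ accounts for a share $n_\ell$ of the arithmetic, and let $\bar a=\sum_\ell a_\ell\sqrt{n_\ell}$. By Cauchy–Schwarz, the leading cost $\sum_\ell n_\ell/t_\ell^2$ is minimized under this condition by

$$
t_\ell^{-2}=\frac{\log(2M)}{c_0}\cdot\frac{\bar a\,a_\ell}{\sqrt{n_\ell}} .
$$

Matrices for which (5) gives $\gamma_\ell\ge1$ are kept digital. In the simplified noise model, $\|S_\ell\|$ is at most $c$ times the maximum neuron norm of $W_\ell$. The first term of $a_\ell$ is therefore bounded by that norm times $c$ and a downstream gain. This connects the rule to the metric of Chowdhury et al. (2026).

**An example.** Take $T=1$ and a width-$d$ tanh network of fixed depth, with inputs in $[-1,1]^d$ and a softmax over at most $d$ classes. Suppose $1\le\|W_\ell\|\le b$ and all weights have magnitude at most $b/\sqrt d$, for a fixed $b$. Take $S_\ell=(cb/\sqrt d)I$, and give radius $1$ to every node other than the likelihoods.

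On $\Omega_y$, activations are bounded by $2$, their derivatives by $3.5$, and matrix norms by $2b$. The chain rule gives $a_\ell=O(c)$, independently of the width. Hence, for every such network and input, error $\delta$ requires only the digital fraction

$$
O\big((c^2+c/\sqrt d)\log^2(d/\delta)\big).
$$

**The lower-bound model.** Consider one neuron that outputs $1$ with probability $p_w=f(\langle w,x\rangle)$, where $f$ is the logistic function and $x\in\mathbb R^d$ is a unit vector. A scheme knows $x$, and learns about $w$ in two ways:

- It sees, in full and for free, two analog copies of $w$ with independent $\mathcal N(0,\sigma^2I)$ errors, where $0<\sigma\le1$.
- It adaptively fetches some of $N$ stored numbers $\langle b_i,w\rangle$, where the $b_i$ are fixed vectors.

It then outputs a bit. Let $q$ be the probability of output $1$, given $w$ and the copies. Let $I$ be the set of fetched indices. Define

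$$
\mathrm{Err}=\sup_w\big(\mathbb E(q-p_w)^2\big)^{1/2},
$$

and say the scheme has *cost at most $\Gamma$* if $\mathbb E|I|\le\Gamma d$ for all $w$.

Write $\Pi_I$ for the projection onto the span of $\{b_i:i\in I\}$. Call $x$ *$\kappa$-spread* if $\|\Pi_Ix\|^2\le\kappa|I|/d$ for every $I$. If the memory stores the weights themselves, every $x\in\{\pm d^{-1/2}\}^d$ is $1$-spread. For any memory, at least half of these inputs are $4\ln(5N)$-spread (Appendix E).

**Theorem 4.5 (Lower bounds).** *Let $x$ be $\kappa$-spread, and consider a scheme of cost at most $\Gamma$.*

*(a) If its fetches are chosen deterministically and $\kappa\Gamma\le1/2$, then $\mathrm{Err}\ge\sigma/28$.*

*(b) If $\mathrm{Err}\le\sigma/20$, then*

$$
\Gamma\ge\max\left\{\frac{\sigma^2}{100\kappa},\ \frac{\sigma}{30\sqrt{\kappa d}}\right\}.
$$

*Moreover, for some $w$ it fetches at least one number with probability at least $\sigma/10$.*

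*(c) Suppose $|I|\le\Gamma d$ always. For every odd $j$ with $6000\kappa\Gamma\le j\sigma^2\le1$,*

$$
\mathrm{Err}\ge\tfrac14\big(\sigma\sqrt j/38\big)^j .
$$

*(d) If the target is instead the routing decision $p_w=\mathbf 1\{\langle w,x\rangle>0\}$, then $\mathrm{Err}\ge0.23-\frac12\sqrt{\kappa\Gamma}$. This holds already on average over scores distributed as $\mathcal N(0,\sigma^2)$.*

The logistic neuron is tolerant with $t=1/(8\sigma)$ and $k=O(\log(d/\delta))$ for every $w$ (Appendix E), and our method stores $N=2d$ real numbers. Part (b) therefore matches both terms of (5) up to logarithmic factors. It also shows that switching between a fully analog and a fully digital pass costs $\Omega(\sigma)$.

Part (c) shows that a capped scheme cannot beat $\exp\big(-O(\kappa\Gamma\sigma^{-2}\log\frac1{\kappa\Gamma})\big)$ when $\sigma^2\le\kappa\Gamma\le10^{-4}$. For wide neurons ($d\ge k/\sigma^2$), Theorem 4.3 gives $\mathrm{poly}(d)\exp(-\Omega(\Gamma\sigma^{-2}))$. Part (d) explains the fallback in Step 2.

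## 5 Conclusion

For analytic models with coarse tolerance of complex noise, randomized placement makes the effect of programming noise on the sampled output exponentially small. Away from routing ties, the digital cost for wide layers scales with the noise variance, and this scaling cannot be improved in our fetch model.

The result is theoretical, and we report no experiments. Our unoptimized constant $C_0=4\cdot10^6$ and the depth factor in $k$ are too large to certify present devices. ReLU activations and converter noise are not covered. Models with frequent near ties will fall back often. Tolerance concerns the likelihood of a whole response, so it becomes harder to satisfy as responses grow. Measuring tolerance in trained MoE models and removing the depth factor are natural next steps.

## Impact Statement

This work studies when evaluations of a digital model carry over to an energy-efficient analog deployment. Preserving a model's output distribution also preserves its biases and failure modes.

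## Appendix A. Preliminaries

We use four known results.

**F1** (Nazarov et al., 2001, the comparison lemma of §2 with the log-concave extension in §1). If $P$ is a real polynomial of degree $n$ in Gaussian variables, then for $\lambda\ge1$,
$$\mathbb P[|P|\ge(4\lambda)^n]\le\mathbb P[|P|\ge1]^\lambda .$$

**F2** (Janson, 1983; see also Graczyk et al., 2008, Theorem 3.2). If $Q$ is a holomorphic polynomial, $G$ is a standard complex Gaussian vector, and $0<a\le b<\infty$, then
$$\|Q(\sqrt{a/b}\,G)\|_{L^b}\le\|Q(G)\|_{L^a}.$$

**F3** (Tropp, 2012). If $X$ is a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $\alpha$, then
$$\mathbb E\operatorname{tr}e^{X/\alpha}\le n\exp\big((e-1)\|\mathbb EX\|/\alpha\big).$$

**F4** (Lenglart, 1977). If a square-integrable martingale starts at $0$, ends at $\mu$, and has total predictable quadratic variation $v$, then $\mathbb E|\mu|\le3\,\mathbb E\sqrt v$.

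**Lemma A.1.** *Let $Q$ be a homogeneous holomorphic polynomial of degree $h\ge1$. If $\mathbb P[|Q(G)|\le1]\ge1/2$, then $\mathbb E|Q(G)|^2\le(98h)^h$.*

*Proof.* We may assume $Q\ne0$, so that $\{|Q|=1\}$ is a null set. Applying F1 to $|Q|^2$, of degree $2h$, gives $\mathbb P[|Q|^{1/h}\ge4\lambda]\le2^{-\lambda}$ for $\lambda\ge1$. Hence

$$\mathbb E|Q|^{1/h}\le4\Big(1+\frac1{2\ln2}\Big)\le7 .$$

F2 with $a=1/h$ and $b=2$ now gives $(2h)^{-h/2}\|Q(G)\|_{L^2}\le7^h$. ∎

**Lemma A.2.** *Let $Q$ be a homogeneous holomorphic polynomial of degree $h$ in the matrices $\Delta_\ell$. Let the $B_\ell$ be independent of each other and of the noise, with $\|\mathbb E(B_\ell^*B_\ell)^{\otimes j}\|\le(\rho t_\ell^2)^j$ for $j\le h$. Then*

$$\mathbb E\big|Q\big((\mathcal E_\ell B_\ell)_\ell\big)\big|^2\le\rho^h\,\mathbb E|Q(Z)|^2 .$$

*Proof.* Add independent circular Gaussians to the entries of $\mathcal E_\ell$ so that it has the law of $S_\ell G_\ell$. Averaging a holomorphic polynomial over the added noise returns its original value. By Jensen's inequality, the addition can only increase the left side. So assume $\mathcal E_\ell=S_\ell G_\ell$.

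Put $\widetilde Q(G)=Q((t_\ell S_\ell G_\ell)_\ell)$. We must compare $\widetilde Q((G_\ell B_\ell/t_\ell)_\ell)$ with $\widetilde Q(G)$. Split $\widetilde Q$ according to its degree $h_\ell$ in each $G_\ell$. In both expressions these parts are orthogonal in $L^2$, because the law of each $G_\ell$ is invariant under multiplication by a phase. It suffices to treat one part.

Write that part as the pairing of $\bigotimes_\ell G_\ell^{\otimes h_\ell}$ with a tensor $\mathsf T$ that is symmetric within each group of $h_\ell$ factors. Its squared $L^2$ norm is $(\prod_\ell h_\ell!)\|\mathsf T\|_F^2$. Substituting $G_\ell B_\ell/t_\ell$ applies $B_\ell/t_\ell$ to the column index of each factor in group $\ell$, and preserves the symmetry. By independence, the new squared norm is

$$
\Big(\prod_\ell h_\ell!\Big)\Big\langle \mathsf T,\ \bigotimes_\ell\mathbb E\big(I\otimes B_\ell^*B_\ell/t_\ell^2\big)^{\otimes h_\ell}\ \mathsf T\Big\rangle
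\le\rho^h\Big(\prod_\ell h_\ell!\Big)\|\mathsf T\|_F^2 .\qquad∎
$$

**Lemma A.3.** *The matrix $B=U^*\operatorname{diag}(u)U$ of Section 3 satisfies, for every $h\ge1$,*

$$
\big\|\mathbb E_{\Theta,u}(B^*B)^{\otimes h}\big\|\le\Big(\frac9\gamma+\frac{8h^2}{\gamma^2d}\Big)^h .
$$

*Proof.* We have $B^*B=\Theta^*H\Theta$ with $H=F^*\operatorname{diag}(|u|^2)F$. Index the $h$-th tensor power by $h$-tuples. Averaging over $\Theta$ removes every entry whose row and column tuples are different as multisets, and leaves the other entries unchanged.

The expectation is therefore block diagonal. Each block is a principal submatrix of $\mathbb E(H_{JJ})^{\otimes h}$ for some $J\subseteq[d]$ with $|J|\le h$. Its norm is at most $\mathbb E\|H_{JJ}\|^h$.

Let $f_i$ be the restriction of $F^*e_i$ to $J$. Then $\|f_i\|^2\le h/d$ and $\sum_if_if_i^*=I$. Thus

$$H_{JJ}\preceq I+R^2X,\qquad X=\sum_i\mathbf 1\{u_i\ne1\}f_if_i^*,\qquad \mathbb EX=\gamma I .$$

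For any random variable $Y\ge0$, concavity of $(\ln s)^h$ on $[e^h,\infty)$ gives

$$\mathbb EY^h\le\mathbb E(\ln e^{Y+h})^h\le(h+\ln\mathbb Ee^Y)^h .$$

Apply this to $Y=d\|X\|/h$, and use F3 with $\alpha=h/d$:

$$
(\mathbb E\|X\|^h)^{1/h}\le\frac hd(h+\ln h)+(e-1)\gamma\le\frac{2h^2}d+2\gamma .
$$

Minkowski's inequality and $R\le2/\gamma$ finish the proof. ∎

## Appendix B. Proof of Lemma 4.2

Write the Taylor series of $z_\nu$ at $0$ as $\sum_{j\ge1}P_{\nu j}$, with $P_{\nu j}$ homogeneous of degree $j$.

**Step 1: the Taylor terms are small.** On the event in Definition 4.1, the function $\zeta\mapsto z_\nu(\zeta Z)$ is holomorphic near the closed unit disc, by induction over the circuit. It is bounded by $1$ on that disc. Cauchy's estimate gives $|P_{\nu j}(Z)|\le1$. So this inequality holds with probability at least $1/2$.

Fix $j\le k$. Put $n=\lceil k/j\rceil$ and $h=nj$, so that $k\le h\le2k$. Apply Lemmas A.1 and A.2 to $P_{\nu j}^n$, using (3):

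$$
\mathbb E|P_{\nu j}(\Delta)|^{2n}\le\Big(\frac{98h}{80000k}\Big)^h\le20^{-2h}.
$$

In particular, $\|P_{\nu j}(\Delta)\|_{L^2}\le20^{-j}$. Summing over $j$ proves $\mathbb E|\pi_\nu(\Delta)|^2\le1$.

Markov's inequality also gives $\mathbb P[|P_{\nu j}(\Delta)|>10^{-j}]\le4^{-h}\le4^{-k}$. Thus, with probability at least $1-\varepsilon$,

$$|P_{\nu j}(\Delta)|\le10^{-j}\qquad\text{for all }\nu\text{ and all }j\le k. \tag{6}$$

We show that (6) implies (4) deterministically.

**Step 2: the Taylor polynomials almost satisfy the circuit equations.** Put $\phi_\nu(\zeta)=\pi_\nu(\zeta\Delta)$. By (6), for $|\zeta|\le2$ we have $|\phi_\nu(\zeta)|\le\sum_{j\ge1}5^{-j}=1/4$. For a non-input node, define

$$e_\nu(\zeta)=\Phi_\nu\big((\phi_{\nu'}(\zeta))_{\nu'}\big)-\phi_\nu(\zeta).$$

This function is holomorphic near $|\zeta|\le2$ and bounded there by $2A$. Near $0$, every $\phi_{\nu'}(\zeta)$ equals $z_{\nu'}(\zeta\Delta)+O(\zeta^{k+1})$, and the true values satisfy the circuit equations. Hence $e_\nu$ vanishes to order at least $k+1$. The Schwarz lemma gives

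$$|e_\nu(\zeta)|\le A2^{-k}\qquad(|\zeta|\le1).$$

**Step 3: the true values stay close.** Fix $|\zeta|\le1$. We claim that every node of depth $n\le D$ is defined at $\zeta\Delta$ and satisfies

$$|z_\nu(\zeta\Delta)-\phi_\nu(\zeta)|\le(3A)^n2^{-k}.$$

Input nodes have depth $0$ and are linear, so their error is zero. Suppose the claim holds at depths less than $n$. Since $\eta\le1/4$, both the true and the polynomial values of the parents lie in the polydisc of radius $1/2$. On that convex set, Cauchy's estimate makes $\Phi_\nu$ Lipschitz in the maximum norm with constant $2A$. The error at depth $n$ is therefore at most

$$2A(3A)^{n-1}2^{-k}+A2^{-k}\le(3A)^n2^{-k}.$$

This proves the claim. Together with $|\phi_\nu|\le1/4$, it gives (4). ∎

## Appendix C. Proof of Theorem 4.3

Take $C_0=4\cdot10^6$ and fix a $t$-tolerant response $y$. Let $n^*\in\{0,\dots,T\}$ be the number of tokens produced before fallback when decoding follows $y$, with $n^*=T$ if there is no fallback. The pilot uses no masks, so $n^*$ depends only on $y$ and $\omega$.

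**Step 1: the pilot selects the correct experts.** The matrices $B_\ell=I/\theta$ satisfy (3), by (5). Also $\theta<1$, since all $\gamma_\ell<1$. Let $\mathcal H$ be the event (4) for the perturbation $\mathcal E/\theta$. It depends only on $\omega$ and has probability at least $1-\varepsilon$.

On $\mathcal H$, the Schwarz lemma applied to $\zeta\mapsto z_\nu(\zeta\mathcal E/\theta)$ at $\zeta=\theta$ gives $|z_\nu(\mathcal E)|\le\theta/2$.

Consider the routing decisions in order. As long as the earlier selections are correct, the pilot evaluates the circuit of $y$ at $\mathcal E$. Its operations are then defined, and its scores are within $\theta/2$ of the digital scores. If its gap exceeds $\theta$, it selects the same experts as the digital model. If its gap is at most $\theta$, the digital gap is at most $2\theta$.

So on $\mathcal H$, all selections used before fallback are correct, and $n^*<T$ implies $\mathrm{gap}(y)\le2\theta$.

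**Step 2: the main pass is close to a polynomial.** For the masks and $h\le2k$, the base in Lemma A.3 satisfies

$$
\frac9{\gamma_\ell}+\frac{8h^2}{\gamma_\ell^2d_\ell}
\le\frac{9t_\ell^2}{C_0k}+\frac{32t_\ell^2}{C_0^2k}
\le\frac{t_\ell^2}{80000k}.
$$

Thus (3) holds. Let $\mathcal G$ be the event (4) for $\Delta=(\mathcal E_\ell B_\ell)_\ell$. It has probability at least $1-\varepsilon$ over $\omega$ and $u$.

On $\mathcal H\cap\mathcal G$, identity (2) shows that the main pass evaluates the circuit of $y$ at $\Delta$ for the first $n^*$ steps. Every $\hat p(y_{<n}v)$ is within 50% of its digital value, so it has positive real part. Since softmax outputs sum to one, $\sum_v\hat p(y_{<n}v)=\hat p(y_{<n})$. The probabilities in Step 4 of the method therefore telescope:

$$
\mathbb P[y\mid\omega,u]=\operatorname{Re}\hat p(y_{\le n^*})\cdot p(y_{>n^*}\mid y_{\le n^*})
\ \ge\ p(y)\big(1+\operatorname{Re}\pi_*(\Delta)-\eta\big). \tag{7}
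$$

Here $\pi_*$ is the Taylor polynomial of the node $p(y_{\le n^*})$, with $\pi_*=0$ if $n^*=0$.

**Step 3: averaging over the masks.** For fixed $\omega$, the choice of $\pi_*$ is fixed and $\Delta$ is linear in $u$. Hence $\pi_*(\Delta)$ is a holomorphic polynomial in the independent mask variables, with no constant term. By (1), $\mathbb E_u\pi_*(\Delta)=0$.

Use (7) on $\mathcal G$ and nonnegativity on its complement. For $\omega\in\mathcal H$, this gives

$$
\frac{q_\omega(y)}{p(y)}\ge1-\eta-\mathbb E_u\big[(1+|\pi_*(\Delta)|)\mathbf 1_{\mathcal G^c}\big].
$$

Lemma 4.2 gives $\mathbb E|\pi_*(\Delta)|^2\le\sum_\nu\mathbb E|\pi_\nu(\Delta)|^2\le M$. By Cauchy–Schwarz,

$$
\mathbb E_\omega\Big(1-\frac{q_\omega(y)}{p(y)}\Big)_+
\le\varepsilon+\eta+(1+\sqrt M)\sqrt\varepsilon
\le\eta+3M2^{-k/2}\le\delta .
$$

For a response that is not tolerant, the left side is at most $1$. The identity

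$$\mathrm{TV}(q_\omega,p)=\sum_yp(y)\Big(1-\frac{q_\omega(y)}{p(y)}\Big)_+$$

now yields $\mathbb E_\omega\mathrm{TV}(q_\omega,p)\le\delta+\beta$.

**Step 4: the fallback probability.** The event $\{n^*<T\}$ is determined by $(y,\omega)$. If $y\sim p$ is independent of $\omega$, Step 1 bounds its probability by $\mathbb P_p[\mathrm{gap}(y)\le2\theta]+\beta+\varepsilon$. Replacing $p$ by $q_\omega$ adds at most $\delta+\beta$. ∎

## Appendix D. Proof of Proposition 4.4

Below, $C$ and $c'$ denote positive absolute constants. Put $\lambda^2=\sum_\ell t_\ell^2a_\ell^2$, and take $c_0$ small enough that $\lambda\le1$. Write $\Delta_\ell=t_\ell S_\ell G_\ell$ and define

$$\Psi(G)=\max\Big\{\max_\nu|z_\nu(\Delta)|,\ \max_\ell\frac{\|\Delta_\ell\|}{\|W_\ell\|}\Big\},$$

with $\Psi=\infty$ where some node is undefined. On $\{\Psi<1\}$, we have $\|\nabla_Gz_\nu\|_F\le\lambda$, and $\Psi$ is locally $\lambda$-Lipschitz.

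Let $G(\tau)$ be a complex Brownian motion with $G(1)$ standard Gaussian. Stop it at time $1$, or when $\Psi$ first reaches $1/2$. By holomorphy and Itô's formula, the real and imaginary parts of each $z_\nu$ are martingales with quadratic variation at most $\lambda^2/2$. Thus $|z_\nu|$ reaches $1/2$ with probability at most $4e^{-1/(8\lambda^2)}$.

The ratio $\|\Delta_\ell\|/\|W_\ell\|$ can reach $1/2$ only if $\|G_\ell(\tau)\|\ge(\sqrt{m_\ell}+\sqrt{d_\ell})/(2\lambda)$ for some $\tau\le1$. Lévy's maximal inequality and the standard Gaussian operator-norm tail bound make this probability at most $Ce^{-c'/\lambda^2}$.

For fixed $|\zeta|\le1$, the vector $\zeta G(1)$ has the law of the unstopped motion at time $|\zeta|^2$. Consequently,

$$\mathbb P[\Psi(\zeta G(1))>1/2]\le CMe^{-c'/\lambda^2}.$$

There are at most $M$ analog weights in the circuit, so $\|G(1)\|_F\le2\sqrt M$ with probability at least $3/4$. Take a net of the unit disc with $O(M)$ points and covering radius $1/(8\sqrt M)$. Suppose this norm bound holds and $\Psi\le1/2$ at every net point. Following a segment from the nearest net point then gives $\Psi(\zeta G(1))\le3/4$ throughout the disc.

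The total failure probability is at most $1/4+CM^2e^{-c'/\lambda^2}$. This is at most $1/2$ when $c_0$ is small enough. ∎

## Appendix E. Proof of Theorem 4.5

**The prior.** Draw $w\sim\mathcal N(0,\sigma^2I_d)$. Then $w=\bar w+sg$, where $\bar w$ is the posterior mean given the two copies, $s=\sigma/\sqrt3$, and $g$ is standard Gaussian and independent of the copies. Put

$$\xi=\langle g,x\rangle\sim\mathcal N(0,1),\qquad Y=\langle w,x\rangle=\langle\bar w,x\rangle+s\xi\sim\mathcal N(0,\sigma^2).$$

Let $\mathcal F$ be generated by the copies, the scheme's coins and the fetched values. Each fetch reveals a linear function of $g$ chosen from earlier information. By successive Gaussian conditioning,

$$\xi\mid\mathcal F\sim\mathcal N(\mu,1-v),\qquad \mu=\langle g,\Pi_Ix\rangle,\qquad v=\|\Pi_Ix\|^2\le\kappa|I|/d .$$

Moreover, $\mu$ is the final value of a martingale with predictable quadratic variation $v$. Thus $\mathbb E\mu^2=\mathbb Ev\le\kappa\Gamma$.

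Let $o$ be the output bit. For any function $\psi$ of $w$ and the copies with $\mathbb E\psi^2\le1$, Cauchy–Schwarz gives

$$\mathrm{Err}\ge|\mathbb E[(p_w-q)\psi]|. \tag{8}$$

We also use $f'(z)=\frac14\operatorname{sech}^2(z/2)\ge\frac14-\frac{z^2}{16}$.

**Proof of (a).** With deterministic fetches, both $q$ and $\mu$ are functions of the copies and the fetched values. Take $\psi=\xi-\mu$. Then $\mathbb E[q\psi]=0$. Gaussian integration by parts, conditional on $\mathcal F$, gives

$$
\mathbb E[p_w\psi]=s\,\mathbb E[(1-v)f'(Y)]\ge s\Big(\frac{1-\kappa\Gamma}4-\frac{\sigma^2}{16}\Big)\ge\frac s{16}\ge\frac\sigma{28}.
$$

**Proof of (b).** Take $\psi=\xi$. Then

$$\mathbb E[p_w\xi]=s\,\mathbb Ef'(Y)\ge\frac{3s}{16}\ge\frac\sigma{10},\qquad
|\mathbb E[q\xi]|=\big|\mathbb E[(o-\tfrac12)\mu]\big|\le\tfrac12\mathbb E|\mu| .$$

By (8), $\mathrm{Err}\le\sigma/20$ forces $\mathbb E|\mu|\ge\sigma/10$. The three conclusions follow from three upper bounds on $\mathbb E|\mu|$:

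- Cauchy–Schwarz gives $\mathbb E|\mu|\le\sqrt{\kappa\Gamma}$.
- F4 and $\sqrt{|I|}\le|I|$ give $\mathbb E|\mu|\le3\Gamma\sqrt{\kappa d}$.
- The event $\{I\ne\emptyset\}$ is decided before any fetch, so it is independent of $\xi$. Hence $\mathbb E|\mu|\le\mathbb E[|\xi|\mathbf 1_{I\ne\emptyset}]\le\mathbb P[I\ne\emptyset]$.

**Proof of (c).** Take $\psi=H_j(\xi)$, where $H_j$ is the Hermite polynomial of degree $j$ normalized to have variance one. Put $\bar v=j\sigma^2/6000$, so that $v\le\bar v<1$ always. With fresh standard normals $g_1,g_2$, define

$$\mu'=\mu+\sqrt{\bar v-v}\,g_1,\qquad \xi'=\mu'+\sqrt{1-\bar v}\,g_2 .$$

Given $\mathcal F$, the variables $\xi'$ and $\xi$ have the same law. In particular, $\xi'$ is standard normal. Since $g_2$ is independent of $\mu'$, dividing characteristic functions shows that $\mu'\sim\mathcal N(0,\bar v)$. Mehler's formula gives $\mathbb E_{g_2}H_j(\xi')=\bar v^{j/2}H_j(\mu'/\sqrt{\bar v})$. Therefore

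$$
|\mathbb E[q\psi]|=\big|\mathbb E[(o-\tfrac12)H_j(\xi')]\big|\le\tfrac12\bar v^{j/2}\le\tfrac14\big(\sigma\sqrt j/38\big)^j .
$$

For the target, integrate by parts $j$ times and use the Fourier representation $f'(z)=\int_0^\infty\frac{r\cos(rz)}{\sinh(\pi r)}\,dr$. As $j$ is odd,

$$
|\mathbb E[p_w\psi]|=\frac{s^j}{\sqrt{j!}}\,|\mathbb Ef^{(j)}(Y)|
=\frac{s^j}{\sqrt{j!}}\int_0^\infty\frac{r^je^{-\sigma^2r^2/2}}{\sinh(\pi r)}\,dr .
$$

Restrict the integral to $[j/4,j/2]$, and use $j\sigma^2\le1$ and $j!\le j^j$. This gives

$$
|\mathbb E[p_w\psi]|\ge\Big(\frac{\sigma}{\sqrt{3j}}\Big)^j\cdot\frac j2\Big(\frac j4\Big)^je^{-(\pi/2+1/8)j}\ge\tfrac12\big(\sigma\sqrt j/38\big)^j .
$$

Subtracting the two bounds in (8) proves (c).

**Proof of (d).** Since $\operatorname{Cov}(Y,\xi)=s$, we have

$$\mathbb E[\mathbf 1\{Y>0\}\xi]=\frac{s}{\sigma\sqrt{2\pi}}=\frac1{\sqrt{6\pi}}>0.23 .$$

As in (b), $|\mathbb E[q\xi]|\le\frac12\sqrt{\kappa\Gamma}$. Now apply (8). ∎

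**Most sign inputs are spread.** Let $\chi$ be uniform on $\{\pm1\}^d$, let $g$ be an independent standard Gaussian vector, and fix $I$ with $|I|=n$. Then

$$
\mathbb Ee^{\|\Pi_I\chi\|^2/4}=\mathbb Ee^{\langle\Pi_Ig,\chi\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi_Ig\|^2/4}\le2^{n/2}.
$$

For $\kappa=4\ln(5N)$, Markov's inequality gives $\mathbb P[\|\Pi_I\chi\|^2>\kappa n]\le(\sqrt2/(5N))^n$. Summing over the at most $N^n$ sets of each size $n\ge1$ gives less than $1/2$.

**The logistic neuron is tolerant.** Give the weights radius $\sqrt d$ and the logit radius $1$. Then $D=2$ and $A,M=O(d)$. With $t=1/(8\sigma)$, we have $Z=G/8$. The inequalities $\|Z\|\le\sqrt d$ and $|\langle Z,x\rangle|\le1/4$ hold together with probability at least $1-1/64-e^{-4}$.

For real $Y$ and $|z|\le1/4$,

$$\frac{f(Y+z)}{f(Y)}=\frac1{1+(1-f(Y))(e^{-z}-1)}$$

is within $1/2$ of $1$. The same holds for the other label, by symmetry. So both responses are $t$-tolerant for every $w$.
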